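\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\title{Verifiable Polynomial Evaluation over Any Finite Field by Counting Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Sahraei and Avestimehr on verifiable polynomial evaluation. It says that, after a one-time private initialization, a user can delegate the evaluation of a univariate polynomial of degree $k$ at points of $\Fq$ to a server, with user complexity $O(c\sqrt{k})$ and server complexity $O(k)$. An unbounded server who receives no feedback has a false response accepted with probability at most $q^{-c}$. We give a proof without matrices, valid for every finite field. The polynomial is rewritten in two variables, the user stores its restrictions to $2c$ secret lines, and the server returns its restriction to a line that crosses them. Tests of this kind are well known over large fields. Our observation is that for this problem every field is large enough, because the identity $x^q=x$ brings the degree below $q$. The user draws $2c$ random field elements instead of $c\sqrt{k}$. The bound $mq^{-c}$ for $m$ rounds with feedback and the multi-party theorem follow in one paragraph each.
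\end{abstract}

\section{Introduction}
A user who hands a computation to a remote server needs a way to detect a false answer, and this check must cost much less than the computation itself. This is the problem of verifiable computation \cite{ggp}. For polynomial evaluation, Sahraei and Avestimehr \cite{interpol} gave a solution, \textsf{INTERPOL}, which needs no cryptographic assumption. They translate the problem into a matrix-vector product, check the product against a secret random matrix, and analyze the action of this matrix on the error vector.

In this paper we prove their main theorem, with the same parameters and over every finite field $\Fq$, by counting the roots of one polynomial. The idea is as follows. On $\Fq$, every polynomial $f$ agrees with one of degree below $q$. Hence $f(x)=F(x,x^s)$, where $F$ has degree below $\sqrt q$ in each variable. The user stores $F(X,r)$ for a secret random $r$, and the server is asked for $F(x,Y)$. The user evaluates the response at $r$ to check it, and at $x^s$ to obtain $f(x)$. A false response agrees with the true one at fewer than $\sqrt q$ of the $q$ possible values of $r$. So $2c$ secret points give an error probability below $q^{-c}$.

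The comparison at a secret point is not new, and Section~\ref{sec:prior} credits its sources. What we add is the first step. It removes the usual requirement of a large field, and so lets this test prove the entire theorem.

\section{Problem Statement}
\label{sec:statement}
We use the model of \cite{interpol}. A polynomial $f\in\Fq[X]$ of degree at most $k$ and a sequence of inputs in $\Fq$ are public. Complexity is the number of operations in $\Fq$.

\subsubsection*{\bf The initialization phase}
The user computes a secret state from $f$ and private randomness. This happens once, and its cost is counted separately.

\subsubsection*{\bf At each round}
The user sends an input $x$, and the server returns a list of field elements of a prescribed length. The user either rejects the list, or accepts it and outputs a value.

\medskip
There are two requirements.
\begin{itemize}
\item {\bf Correctness:} The prescribed response is always accepted, and it leads to the output $f(x)$.
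\item {\bf Soundness:} Call every other response \emph{false}. The server may be randomized and computationally unbounded, but sees neither the user's secret state nor the user's verdicts. The \emph{error probability} is the largest probability of acceptance, given that the response is false, over all $f$, all inputs and all servers. It must be small.
\end{itemize}
As in \cite{interpol}, servers who do see the verdicts are treated separately, in Section~\ref{sec:adaptivity}.

\subsection{Multi-party setup}
\label{sec:def_multi}
Here $n$ nodes know $f$, and all of them want $f(x)$. Each node runs a private initialization. At each round, it broadcasts a partial result and checks those of the others. Any number of nodes may cheat and collude, but they see neither the secret state nor the verdicts of an honest node.

\section{Main Results}
The following is Theorem~1 of \cite{interpol}, with the cost of initialization made explicit.

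\begin{theorem}
\label{thm:main}
Let $q$ be any prime power, and let $k$ and $c$ be positive integers. In the model of Section~\ref{sec:statement}, there is a correct algorithm for delegating the evaluation of any $f\in\Fq[X]$ of degree at most $k$ at inputs in $\Fq$, such that:
\begin{itemize}
\item The error probability is less than $q^{-c}$.
\item Each round costs the user $O(c\sqrt k)$ operations and the server $O(k)$ operations.
\item The initialization does not depend on the inputs. It takes $O(ck)$ operations and $2c$ random field elements.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\begin{rem}
The proof, in Section~\ref{sec:proof}, uses two textbook facts: $x^q=x$ for all $x\in\Fq$, and a nonzero polynomial over a field has no more roots than its degree.
\end{rem}

\begin{rem}
The prescribed response does not depend on the user's secret. Anyone who knows $f$ can therefore run an initialization of their own and check the same response. This is public verifiability in the sense of \cite{interpol}.
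\end{rem}

The second remark leads to Theorem~2 of \cite{interpol}, which we prove in Section~\ref{sec:multi}.

\begin{theorem}
\label{thm:multi}
Let $q,k,c,f$ be as in Theorem~\ref{thm:main}. In the setup of Section~\ref{sec:def_multi}, there is an algorithm which gives every node $f(x)$ when all nodes are honest, such that:
\begin{itemize}
\item In any one round, a given honest node outputs a wrong value with probability less than $q^{-c}$.
\item Each round costs each node $O(k/n+cn\sqrt k)$ operations.
\end{itemize}
\end{theorem}

\subsection{Comparison with Prior Works}
\label{sec:prior}
The simplest earlier proof of the full theorem that we know is the original one \cite{interpol}, whose algorithm is restated in \cite{infocommit}. It arranges the coefficients in a square matrix $\Delta$ and verifies a product $\Delta{\bf z}$ by the method of Freivalds \cite{freivalds}, using a uniformly random $c\times\sqrt k$ matrix $\Lambda$. Soundness rests on the uniformity of $\Lambda{\bf y}$ for ${\bf y}\ne{\bf 0}$. We keep the square arrangement, which goes back to Paterson and Stockmeyer \cite{ps}. In matrix language, our algorithm is \textsf{INTERPOL} applied to $f\bmod(X^q-X)$, with a Vandermonde matrix of $2c$ rows in place of $\Lambda$.

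This change makes the matrix language unnecessary. There is no separate protocol for matrix-vector products and no lemma on random matrices. The initialization, the server's task, the verification and the decoding all use one routine, the evaluation of a polynomial of degree at most $\sqrt k$. The randomness drops from $c\sqrt k$ field elements to $2c$. The price is one reduction of $f$, and $2c$ checks instead of $c$. The original proof is already short, so for Theorem~\ref{thm:main} the saving is more in structure than in length.

The test itself has a long history. Kimbrel and Sinha \cite{ks} replaced Freivalds' random vector by the powers of one random element. Checking a prover's univariate polynomial against bivariate data restricted to a random line is the idea of the Merlin--Arthur protocol of Aaronson and Wigderson \cite{aw}, and of the streaming protocols of Chakrabarti et al.\ \cite{ccmt}. The closest works are Info-Commit \cite{infocommit}, which uses secret Vandermonde matrices to verify polynomial evaluations, and the storage audits of Anthoine et al.\ \cite[Sec.~5.1]{por}, which use several secret points and count roots.

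Root counting needs a field that is large compared with the length of the response. Applied directly to our problem, $t$ secret points give the bound $(\sqrt k/q)^t$. This says nothing when $q\le\sqrt k$, and for $q$ just above $\sqrt k$ it does not reach $q^{-c}$ with $t=O(c)$. Reduction modulo $X^q-X$ closes this gap, with no extension field and no separate algorithm for small $q$. The reduction is classical, but we have not seen it used for this purpose. It is specific to one variable, and we do not reprove the multivariate generalization in \cite{interpol}.

Other works obtain different guarantees by heavier means. Verification is faster under cryptographic assumptions \cite{bgv,vespo}. The interactive algorithm of \cite{interactive} has user complexity $O(k^\epsilon)$, with $O(\log k)$ rounds and server complexity $O(k^{1+\epsilon})$. Kedlaya and Umans \cite{ku} dispense with the server by building a large data structure through multimodular reduction. Maverick \cite{maverick} verifies matrix-vector products without a secret state, by storing an encoded copy of the matrix. Our proofs rely on none of the cited results.

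\section{Description of the Algorithm and Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Replace $f$ by its remainder modulo $X^q-X$. This does not change its values on $\Fq$, and long division by this binomial takes at most $k$ additions. Now $f=\sum_t a_tX^t$ has degree at most $d=\min\{k,q-1\}$. Put $s=\lfloor\sqrt d\rfloor+1$ and
\[
F(X,Y)=\sum_{0\le i,j<s}a_{i+sj}\,X^iY^j ,
\]
where $a_t=0$ for $t>d$. Since $s^2>d$ and $d<q$, we have
\begin{equation}
f(x)=F(x,x^s)\qquad\text{and}\qquad s-1<\sqrt q .
\label{eq:key}
\end{equation}
The two parties run Algorithm~\ref{alg:main}. A response consists of $s$ coefficients, so it always describes a polynomial of degree at most $s-1$.

\begin{algorithm}
\caption{User-Server Setup}
\label{alg:main}
\begin{algorithmic}[1]
\Statex {\bf Initialization (private to the user):}
\State Draw $r_1,\dots,r_{2c}\in\Fq$ uniformly and independently.
\State Store $r_t$ and $h_t(X)=F(X,r_t)$ for $t=1,\dots,2c$.
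\Statex {\bf At each round, on input $x$:}
\State Ask the server for $g(Y)=F(x,Y)$, and receive $\hat g(Y)$.
\State If $\hat g(r_t)=h_t(x)$ for all $t$, output $\hat g(x^s)$. Otherwise reject.
\end{algorithmic}
\end{algorithm}

The algorithm is correct because $g(r_t)=F(x,r_t)=h_t(x)$ and $g(x^s)=f(x)$.

Horner's rule evaluates a polynomial with $s$ coefficients in $O(s)$ operations. The initialization makes $2cs$ such evaluations. In each round the server makes $s$ of them, and the user computes $x^s$ and makes $4c+1$ of them. As $s\le2\sqrt k$, the three complexity bounds follow.

\subsection{Proof of Soundness}
\label{sec:soundness}
Fix the server's randomness. This fixes $\hat g$ and leaves the points $r_t$ uniform and independent. Suppose $\hat g\ne g$. Since $h_t(x)=g(r_t)$, the user accepts only if every $r_t$ is a root of $\hat g-g$. This nonzero polynomial has at most $s-1$ roots. By \eqref{eq:key}, the probability of acceptance is at most
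\begin{equation}
\left(\frac{s-1}{q}\right)^{2c}<\left(\frac{1}{\sqrt q}\right)^{2c}=q^{-c}.
\label{eq:sound}
\end{equation}
This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{Adaptivity of the Algorithm}
\label{sec:adaptivity}
The same secret points can be reused when the server learns the user's verdicts. This is Theorem~3 of \cite{interpol}, proved there in an appendix by a recursion on conditional probabilities. We use instead the standard comparison with an ideal verifier, familiar from work on reusable verification keys such as \cite{bciop}. The argument applies equally to \textsf{INTERPOL}.

\begin{theorem}
Run Algorithm~\ref{alg:main} for $m$ rounds after one initialization, and announce the verdict after each round. For every server, the probability that some false response is accepted is at most $mq^{-c}$.
\end{theorem}
\begin{IEEEproof}
Fix the server's randomness, and let the server interact with an ideal user who accepts exactly the true responses. This produces a fixed sequence of $m$ responses, which does not depend on the points $r_t$. By \eqref{eq:sound} and the union bound, with probability at least $1-mq^{-c}$ the real test rejects every false response in this sequence. It always accepts the true ones. In that event, by induction on the round, the real interaction has the same responses and verdicts as the ideal one, so no false response is accepted.
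\end{IEEEproof}

\section{Description of the Multi-party Algorithm and Proof of Theorem~\ref{thm:multi}}
\label{sec:multi}
Number the nodes $0,\dots,n-1$, put $b=\lceil s/n\rceil$, and write
\[
F(X,Y)=\sum_{j=0}^{n-1}Y^{jb}F_j(X,Y),\qquad \deg_YF_j<b .
\]
Each node draws its own $2c$ secret points $r_t$ and stores $F_j(X,r_t)$ for all $j$ and $t$. On input $x$, node $j$ broadcasts the $b$ coefficients of $F_j(x,Y)$, which it computes in $O(bs)=O(k/n+\sqrt k)$ operations. Each node tests every received list as in Algorithm~\ref{alg:main}, with $F_j$ in place of $F$. If all lists pass, it concatenates the $n$ lists and evaluates the resulting polynomial at $x^s$. These steps take $O(cn\sqrt k)$ operations. True lists always pass, and their concatenation is $F(x,Y)$, so the output is then $f(x)$. For soundness, fix an honest node and the randomness of all the others. The node's broadcasts do not depend on its secret points, so neither do the lists it receives. A wrong output requires that some list is false and that the first false list passes. Since $b\le s$, the argument of Section~\ref{sec:soundness} shows that this has probability less than $q^{-c}$. \hfill$\blacksquare$

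\end{document}
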